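# One Labeled Probe per Round: Minimax Rates for Gradual Domain Adaptation with Sparse Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In gradual domain adaptation, a classifier follows a shifting distribution through unlabeled batches, and its errors compound. Heidarizadeh et al. (2026) suggest controlling them with a few labeled probes per round. We determine, up to a logarithmic factor, the best worst-case accuracy that such probes can buy.

Suppose each round supplies $b$ probes and $M\ge b$ unlabeled points, and the model class has complexity $D$. On long paths that stay separable with a margin, the optimal error is $D/\sqrt{bM}$, however far the distribution travels. Thus one probe per round stops error accumulation, although either resource alone leaves constant error. We obtain the corresponding rate for soft margins, Tsybakov noise and finite horizons.

The upper bound reconstructs a plausible self-training history for each candidate model and tests that history on old probes. The lower bound hides labels in a sequence of random shuffles. It extends to learners that choose which points to label.

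## 1 INTRODUCTION

Gradual domain adaptation (GDA) carries a classifier from a labeled source to a distant target through $K$ small shifts. The standard method is self-training, in which each model labels the next batch and a new model is fitted to those labels. Its error can grow exponentially in $K$ (Kumar et al., 2020).

Heidarizadeh et al. (2026) study filtering as a remedy. They reject a fraction $c/k$ of batch $k$, use batches of size slightly above $k^2$, and show that rejected mass and pseudo-label error sum to $O(\log K)$. The proof assumes that the error on accepted points is at most a power of the rejected mass. Along their schedule, this assumption already says that the teacher's error tends to zero. For paths on which it fails, they propose collecting a small labeled set in each round, and leave the analysis open.

It is not evident that a small set can help. Noticing an error rate of $\varepsilon$ takes about $1/\varepsilon$ labels. Pooling labels across rounds seems useless, because a few shifts can move the distribution off its old support or exchange the positions of the classes.

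We show that old probes remain useful for a long time. Their rate of expiry depends on the mass near the decision boundary and on the unlabeled batch size, but not on the distance traveled.

**Contributions.**

- **Generalization bound.** For every model class of bounded complexity and every probe schedule, we bound the excess target risk with no Wasserstein path-length term (Theorem 1). A variant adapts to unknown boundary mass and to unannounced large shifts (Theorem 2).
- **Minimax rate.** Let $\alpha$ be the per-round boundary cost of a reference sequence of classifiers, $\beta$ the noise exponent and $n_0$ the number of source labels. When probes are scarce, the optimal excess risk is, up to a logarithm and truncation at one,
$$
\Big(\frac{D}{n_0+bK}\Big)^{\frac1{2-\beta}}+\min\Big\{K\varphi,\ \Big(\frac{D\varphi}{b}\Big)^{\frac1{3-\beta}}\Big\},\qquad \varphi=\alpha+\frac DM
$$
(Theorem 3). For noiseless targets, choosing the probes improves the second term by at most logarithmic factors in the worst case (Theorem 4).
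- **Logarithmic accumulation.** On separable paths, one probe per round and batches of size $k^2$ give $O(\log K)$ accumulation with no assumption on the learned models. The exponent 2 is necessary for the underlying per-round rate (Corollary 2).

## 2 RELATED WORK

**Gradual domain adaptation.** Kumar et al. (2020) introduced the margin model that we generalize. Wang et al. (2022) and He et al. (2024) prove additive bounds that contain the Wasserstein length of the path. So does the main bound of Heidarizadeh et al. (2026), from which we take the split into rejected mass and loss on the accepted set. Saberi et al. (2024) stop error propagation by restricting the domains to favorable families. Labels at intermediate domains are used in the query strategies of Zhou et al. (2022) and Sagawa and Hino (2023). Dong et al. (2022) analyze fully labeled paths, again paying for the shift between domains.

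**Learning under drift.** With one label per step and drift $\Delta$, the classical rates are $\sqrt{D\Delta}$ without noise and $(D\Delta)^{1/3}$ with arbitrary noise (Helmbold and Long, 1994; Barve and Long, 1997; Long, 1999). Drift there means total variation, or change of the target under a fixed marginal. Mohri and Muñoz Medina (2012) use discrepancy. In GDA the marginal moves, and both total variation and discrepancy can be of order one in every round. Our rates have the classical exponents, with the much smaller quantity $\varphi/b$ in the role of drift. Our window selection follows Lepski (1990), Hanneke et al. (2015) and Mazzetto and Upfal (2023).

**Semi-supervised and active learning.** Building a finite candidate set without labels and then selecting from it with labels goes back to Benedek and Itai (1991) and Balcan and Blum (2010). Our treatment of noise is standard (Tsybakov, 2004; Massart and Nédélec, 2006). The lower bounds use Assouad's method, parity secret sharing, and the hidden-positive obstruction to active learning (Dasgupta, 2005; Hanneke and Yang, 2015). The new ingredients are the reconstructed histories and the shuffling paths.

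## 3 SETUP AND NOTATION

Let $(\mathcal X,\mathsf d)$ be a Polish metric space, $\mathcal Y$ a finite label set, and $\mu_0,\dots,\mu_K$ distributions on $\mathcal X\times\mathcal Y$. The risk of $h$ at round $k$ is $\mathcal E_k(h)=\mu_k(h(x)\ne y)$.

Round $k\ge1$ supplies a batch $S_k$ of $M_k\ge1$ unlabeled points and a set $P_k$ of $b_k\ge0$ labeled probes, drawn from $\mu_k$. The source sample is $P_0$, of size $b_0=n_0\ge1$. All draws are independent. The letters $c,C$ denote positive absolute constants, and we make the usual measurability assumptions.

**Definition 1 (Shift).** Fix a radius $\Delta>0$. Let $\xi_k$ be such that some coupling of $\mu_{k-1}$ and $\mu_k$ satisfies
$$\Pr[\mathsf d(X_{k-1},X_k)>\Delta\ \text{ or }\ Y_{k-1}\ne Y_k]\le\xi_k .$$

If class proportions are fixed and each class moves by at most $\Delta$ in $W_\infty$, we may take $\xi_k=0$. If each class moves by at most $w$ in $W_p$, we may take $\xi_k=(w/\Delta)^p$.

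**Definition 2 (Filter).** Each model $h\in\mathcal H$ comes with an acceptance indicator $\mathsf A_h$. We require that whenever $\mathsf A_h(x)=1$, the model $h$ is constant on the closed ball of radius $\Delta$ about $x$.

For example, if logit differences are $\Lambda$-Lipschitz, one can accept the points whose margin exceeds $\Lambda\Delta$.

**Definition 3 (Runs and their cost).** A *run* is a sequence $g_j,\dots,g_K$ in $\mathcal H$. Its cost is $\sum_{k=j+1}^K\omega_k(g_{k-1},g_k)$, where
$$
\omega_k(g,h)=\underbrace{\mu_k(\mathsf A_g=0)}_{\text{rejected by the teacher}}+\underbrace{\mu_k(\mathsf A_g=1,\ h\ne g)}_{\text{pseudo-label not fitted}} .
$$
The empirical version $\widehat\omega_k$ is computed on $S_k$ and needs no labels.

**Complexity.** Let $D\ge1$ be such that the maps $x\mapsto(h(x),\mathsf A_h(x))$ realize at most $e^D$ patterns on any $2\max_kM_k$ points. A finite class allows $D=\max\{1,\log|\mathcal H|\}$. Halfspaces in $\mathbb R^d$ with margin filters allow $D=O(d\log(2\max_kM_k))$.

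We compare with an unknown *reference run* $h_0^*,\dots,h_K^*$, and write
$$\alpha_k=\omega_k(h^*_{k-1},h^*_k),\qquad e(h)=\mathcal E_K(h)-\mathcal E_K(h_K^*).$$

**Assumption 1 (Target noise).** The model $h_K^*$ minimizes $\mathcal E_K$ over $\mathcal H$. For some $B\ge1$ and $\beta\in[0,1]$, every $h\in\mathcal H$ satisfies $\mu_K(h\ne h_K^*)\le B\,e(h)^\beta$.

The inequality always holds with $\beta=0$. It holds with $\beta=B=1$ if $\mathcal E_K(h_K^*)=0$. A path is *separable* if $\alpha_k=\xi_k=\mathcal E_k(h_k^*)=0$ for all $k$.

To interpret $\alpha_k$, take labels $\pm1$, 1-Lipschitz scores $f$, the filter $|f|>\Delta$, and $\xi_k=0$. If every domain has a score with $\mu_k(yf_k^*(x)\le2\Delta)\le a$, then $\alpha_k\le2a$. In particular, a hard margin above $2\Delta$ makes a path of any length separable.

## 4 GENERALIZATION BOUND VIA RECONSTRUCTED RUNS

Glue the couplings of Definition 1 into one process $(X_k,Y_k)_{k\le K}$. The learner never observes this process. Nevertheless, any run of small cost makes nearly constant predictions along it.

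**Lemma 1 (Transport).** *For every run and every $j\le i\le K$,*
$$
\Pr\big[(g_i(X_i),Y_i)\ne(g_K(X_K),Y_K)\big]\le\sum_{k=j+1}^K\big(\omega_k(g_{k-1},g_k)+\xi_k\big).
$$

Testing $g_i$ on an old probe is therefore almost as good as testing $g_K$ on a fresh one.

**The estimator.** Fix a starting round $j<K$, and let $N_j=\sum_{k=j}^Kb_k\ge1$.

1. Form $\widehat{\mathcal H}$ by choosing one model for each labeling of $S_K$ that $\mathcal H$ realizes.
2. For each $h\in\widehat{\mathcal H}$, find a run $g^h_j,\dots,g^h_K=h$ of least empirical cost. Call it the *lineage* of $h$, and denote its empirical cost by $\widehat\Omega_j(h)$.
3. Compute the pooled probe error
$$\widehat R_j(h)=\frac1{N_j}\sum_{k=j}^K\ \sum_{(x,y)\in P_k}\mathbf 1\{g_k^h(x)\ne y\}.$$
4. Return a minimizer $\widehat h_j$ of $F_j(h)=\widehat R_j(h)+4\widehat\Omega_j(h)$.

Steps 1 and 2, including tie-breaking, must not use the probes. Step 2 is a shortest-path computation with at most $e^D$ states per round, because the empirical cost depends on $g_k$ only through its pattern on $S_k\cup S_{k+1}$.

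**Theorem 1 (Generalization bound with probes).** *Suppose Assumption 1 holds. For $\delta\in(0,1)$, put $D_\delta=D+\log(1/\delta)$ and*
$$
\Gamma_j=\sum_{k=j+1}^K\Big(\alpha_k+\xi_k+\frac{D_\delta}{M_k}\Big),\qquad t_j=\Big(\frac{BD_\delta}{N_j}\Big)^{\frac1{2-\beta}} .
$$
*With probability at least $1-\delta$,*
$$e(\widehat h_j)\le C(\Gamma_j+t_j).$$
*The same bound holds for $\mathbb E\,e(\widehat h_j)$ with $D$ in place of $D_\delta$.*

No term depends on the quality of earlier learned models. If $\Gamma_j\le t_j$, the guarantee is the one we would have if all $N_j$ probes came from the target.

**Remark 1 (Why lineages must not be fitted to the probes).** Minimizing cost and probe error jointly over runs can fail. Let every domain be uniform on $n$ well-separated points, all labeled $-1$, and let $b_k=1$ and $M_k=M$. Let $\mathcal H$ contain the two constant functions and their modifications at one point, with every point accepted. Consider the run that predicts $+1$ except at the current probe. It has no probe error, and with high probability no empirical cost when $n\gg KM$. Yet its risk is $1-1/n$, while $D=O(\log n)$.

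The window can be selected from the data.

**Theorem 2 (Adaptive window).** *Suppose Assumption 1 holds. Let $I=1+\lfloor\log_2N_0\rfloor$, and define $\Gamma_j,t_j$ with $\delta/I$ in place of $\delta$. There is an estimator that knows $D,B,\beta,\delta$, but not the $\alpha_k$ or $\xi_k$, and satisfies*
$$e(\widehat h)\le C\min_{j<K:\,N_j\ge1}(\Gamma_j+t_j)$$
*with probability at least $1-\delta$.*

After an arbitrary jump in the distribution, this estimator competes with every window that starts after the jump.

## 5 OPTIMAL USE OF LABELED PROBES

### 5.1 The Minimax Rate

Give $\mathbb R^d$ the $\ell_1$ metric, and set $\Delta=1$. Let $\mathcal H_d$ consist of the signs of the 1-Lipschitz linear scores
$$f_w(x)=\langle w,x\rangle-3,\qquad w\in\{0,1\}^d,$$
with the filter $|f_w|>1$. This class allows $D=d$.

Let $\mathcal P(\alpha,\beta)$ be the set of paths with $\xi_k=0$ that have a reference run satisfying $\alpha_k\le\alpha$ and Assumption 1 with $B=2$. Take $M_k=M$ and $b_k=b$ for $k\ge1$. Let $\mathfrak R$ be the minimax expected excess target risk over $\mathcal P(\alpha,\beta)$. The learner may be randomized, may store all data, and may output any classifier.

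**Theorem 3 (Minimax rate).** *Let $d\ge8$ and $K\ge144$. Put $\varphi=\alpha+d/M$ and*
$$
r_0=\min\Big\{1,\Big(\frac d{n_0+bK}\Big)^{\frac1{2-\beta}}\Big\},\qquad
r=\min\Big\{1,\ K\varphi,\ \Big(\frac{d\varphi}b\Big)^{\frac1{3-\beta}}\Big\},
$$
*where the last entry is infinite if $b=0$. Suppose $br\le d$. Then, for the class $\mathcal H_d$,*
$$
c\Big(r_0+\frac rL\Big)\le\mathfrak R\le C(r_0+r),
$$
*where $L=1$ if $\alpha\ge d/M$, and $L=3+\lceil\log_2\min\{K,M\}\rceil$ otherwise. The upper bound holds for every class with $D\le d$.*

The condition $br\le d$ says that one round's probes do not exceed the noiseless sample size $d/r$ for accuracy $r$. It holds whenever $b\le d$.

The rate has two phases. At first, error can build up by $\varphi$ per round. It then saturates at $(d\varphi/b)^{1/(3-\beta)}$, and a larger source sample does not lower this level.

For $d=8$ and $\beta=1$, the hard paths have bounded support, Euclidean shifts of at most 1, and Euclidean margin at least $\sqrt3$ outside mass $\alpha$. The exponents are therefore also sharp in the setting of Kumar et al. (2020), with $W_\infty$ defined by couplings.

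### 5.2 Separable Paths

**Corollary 1 (Geometric-mean law).** *Consider separable paths for $\mathcal H_d$, with $d\ge8$ and $K\ge144$. If $1\le b\le M$ and $K\ge\sqrt{M/b}$, then for every $n_0$ the minimax risk lies between*
$$
\frac c{\log(2M)}\min\Big\{1,\frac d{\sqrt{bM}}\Big\}\qquad\text{and}\qquad\frac{Cd}{\sqrt{bM}} .
$$
*It is at least an absolute constant in each of these cases:*

- *$b=0$ and $K\ge CM\log(2M)$;*
- *$M=1$ and $b\le d$.*

A stream of $b$ labeled and $M$ unlabeled points per round is thus worth about $\sqrt{bM}$ fresh target labels. One probe per round sustains error $\varepsilon$ indefinitely once $M\ge Cd^2/\varepsilon^2$.

**Corollary 2 (Logarithmic accumulation).** *Let $\mathcal H$ be finite and the path separable. Take $b_k=1$ and $M_k=k^2$. Let $h_k$ be the estimator for horizon $k$ with $j=\lfloor k/2\rfloor$. Then*
$$\mathbb E\,\mathcal E_k(h_k)\le\frac{CD}k,\qquad \sum_{k=1}^K\mathbb E\,\mathcal E_k(h_k)\le CD(1+\log K).$$
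*If instead $M_k\le k^a$ with $0\le a<2$, every learner has worst-case risk $\Omega(K^{-a/2}/\log K)$ at round $K$ for the class $\mathcal H_8$.*

If $h_k$ supplies the pseudo-labels for $\mu_k$, the mass that is accepted and mislabeled is at most $\mathcal E_k(h_k)$. With rejection rate $c/k$, the coverage and noise terms of Heidarizadeh et al. (2026) therefore sum to $O(D\log K)$ in expectation.

### 5.3 Chosen Probes

One might hope to do much better by labeling rejected or otherwise suspicious points. Call a learner *active* if it knows $\mu_0$, sees all the batches, and then adaptively requests at most $b$ labels from each batch.

**Theorem 4 (Choosing the probes).** *Let $\ell=\log_2(2M)$ and $D,K\ge C\ell$. Put $\varphi=\alpha+D/M$ and $r=\min\{1,K\varphi,\sqrt{D\varphi/b}\}$, and suppose $br\le D$. There is a class of linear classifiers with $\log|\mathcal H|\le D$ for which every active learner has expected target risk at least $cr/\ell^2$ on some path in $\mathcal P(\alpha,1)$ with $\mathcal E_K(h_K^*)=0$.*

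## 6 CONCLUSION

Rejected mass and pseudo-label misfit are both observable without labels. Together they bound how quickly an old label loses its relevance to a current model. Pooling probes on this basis stops error accumulation, at a rate that is minimax optimal up to a logarithm.

**Limitations and directions.** The estimator takes time exponential in $D$, so the results are statistical rather than computational. A logarithmic gap remains when $\alpha<D/M$, and we do not determine the rate when $br>D$. The lower bounds concern specific linear classes. More favorable classes may admit faster rates, especially with chosen probes.

# Supplementary Materials

## A Proofs of the Generalization Bounds

**Proof of Lemma 1.** Suppose that at step $k$ the point moves by at most $\Delta$ and keeps its label. Suppose also that $g_{k-1}$ accepts $X_k$ and that $g_k(X_k)=g_{k-1}(X_k)$. By Definition 2,
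$$g_{k-1}(X_{k-1})=g_{k-1}(X_k)=g_k(X_k).$$
These conditions fail with probability at most $\xi_k+\omega_k(g_{k-1},g_k)$. A union bound over $k$ finishes the proof. □

Let $h^\circ\in\widehat{\mathcal H}$ be the candidate that agrees with $h_K^*$ on $S_K$. It does not depend on $j$. Write $\operatorname{gap}_j(h)=F_j(h)-\min_{\widehat{\mathcal H}}F_j$.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for each $j$, with probability at least $1-\delta$,*
$$
\operatorname{gap}_j(h^\circ)\le C_0(\Gamma_j+t_j),\qquad
e(h)\le2\operatorname{gap}_j(h)+C_0(\Gamma_j+t_j)\quad\text{for all }h\in\widehat{\mathcal H}.
$$

*Proof.* We omit the subscript $j$. Sums run over $j<k\le K$.

*Unlabeled data.* Let $\mathcal G$ consist of the sets $\{\mathsf A_g=0\}\cup\{h\ne g\}$ and $\{h\ne g\}$, for $g,h\in\mathcal H$. It has at most $2e^{2D}$ traces on $2M_k$ points. Let $\widehat\mu_k$ be the empirical measure of $S_k$.

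Set $z=(\log(2e^{2D})+\log(4/\eta))/M_k$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that each of
$$\mu_k(E)-\widehat\mu_k(E)\le2\sqrt{z\mu_k(E)},\qquad\widehat\mu_k(E)-\mu_k(E)\le2\sqrt{z\widehat\mu_k(E)}$$
holds for all $E\in\mathcal G$ with probability at least $1-\eta$. Hence
$$V_k=\sup_{E\in\mathcal G}\max\{0,\ \mu_k(E)-2\widehat\mu_k(E),\ \widehat\mu_k(E)-2\mu_k(E)\}$$
satisfies $\Pr[M_kV_k>C(D+u)]\le e^{-u}$ for all $u\ge0$. It follows that $\mathbb Ee^{cM_kV_k}\le2e^D$.

By Jensen's inequality, the same exponential moment bound holds for the average of the $M_kV_k$ with weights proportional to $1/M_k$. Markov's inequality then gives, with probability at least $1-\delta/2$,
$$\sum_kV_k\le CD_\delta\sum_k\frac1{M_k}\le C\Gamma .$$

Condition on unlabeled data with this property. The lineage of each $h$ has true cost at most $2\widehat\Omega(h)+C\Gamma$. The run $h_j^*,\dots,h_{K-1}^*,h^\circ$ has the same empirical cost as the reference run. Therefore
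$$
\widehat\Omega(h^\circ)\le\sum_k(2\alpha_k+V_k)\le C\Gamma,\qquad e(h^\circ)\le\mu_K(h^\circ\ne h_K^*)\le V_K\le C\Gamma. \tag{1}
$$

*Probes.* The at most $e^D$ lineages are now fixed, and the probes are independent of them. Let $\widehat R^*$ be the pooled probe error of the reference run. Then $\widehat R(h)-\widehat R^*$ is an average of $N$ independent variables. A probe from round $i$ contributes a copy of
$$T_i=\mathbf 1\{g_i^h(X_i)\ne Y_i\}-\mathbf 1\{h_i^*(X_i)\ne Y_i\}.$$

We have $\mathbb ET_K=e(h)$ and $\mathbb ET_K^2\le Be(h)^\beta$. Apply Lemma 1 to both runs. With $u(h)=2\widehat\Omega(h)+C\Gamma$, this gives
$$|\mathbb ET_i-e(h)|\le u(h),\qquad\mathbb ET_i^2\le Be(h)^\beta+u(h).$$
By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every candidate satisfies
$$
|\widehat R(h)-\widehat R^*-e(h)|\le u(h)+C\sqrt{\frac{(Be(h)^\beta+u(h))D_\delta}N}+\frac{CD_\delta}N .
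$$

Suppose $t\le1$. Then $D_\delta/N\le t$, and $\sqrt{Be(h)^\beta D_\delta/N}=t^{1-\beta/2}e(h)^{\beta/2}$. By Young's inequality, the left side is at most $\frac12e(h)+\frac32u(h)+Ct$. If $t>1$, this bound is trivial. Adding the penalty $4\widehat\Omega(h)$ yields
$$
\tfrac12e(h)-C(\Gamma+t)\le F(h)-\widehat R^*\le\tfrac32e(h)+7\widehat\Omega(h)+C(\Gamma+t). \tag{2}
$$

By (1), (2) and $e\ge0$, both $F(h^\circ)$ and $\min F$ lie within $C(\Gamma+t)$ of $\widehat R^*$. This proves the first claim. Together with the left inequality in (2), it proves the second. □

**Proof of Theorem 1.** Apply Lemma 2, noting that $\operatorname{gap}_j(\widehat h_j)=0$. The estimator does not depend on $\delta$, so integrating the tail bound gives the bound in expectation. □

**Proof of Theorem 2.** For $0\le i<I$, let $j(i)$ be the largest $j<K$ with $N_j\ge2^i$. Define
$$
\tau_i=(BD_{\delta/I}/2^i)^{\frac1{2-\beta}},\qquad
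\mathcal F_i=\{h\in\widehat{\mathcal H}:\operatorname{gap}_{j(i)}(h)\le2C_0\tau_i\}.
$$
Return a member of the last nonempty intersection $\mathcal F_0\cap\dots\cap\mathcal F_i$.

With probability at least $1-\delta$, Lemma 2 holds for all these windows. Note that $t_{j(i)}\le\tau_i$, that $\Gamma_{j(i)}$ is nondecreasing in $i$, and that $\tau_i$ is decreasing. If $\Gamma_{j(0)}>\tau_0$, the claimed bound is trivial because $\tau_0\ge1$.

Otherwise, let $i_*$ be the largest $i$ with $\Gamma_{j(i)}\le\tau_i$. Then $h^\circ\in\mathcal F_i$ for all $i\le i_*$. The output therefore lies in $\mathcal F_{i_*}$, and its excess risk is at most $6C_0\tau_{i_*}$.

Now fix $j$ and let $i=\lfloor\log_2N_j\rfloor$, so that $j(i)\ge j$. If $i\le i_*$, then $\tau_{i_*}\le\tau_i\le2t_j$. If $i>i_*$, then $\tau_{i_*}\le2\tau_{i_*+1}<2\Gamma_{j(i_*+1)}\le2\Gamma_j$. □

## B Proofs for Sections 5.1 and 5.2

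### B.1 The hard paths

Fix integers $G,J\ge1$ and $Q\ge2$, and a mass $p>0$. Divide $4QG$ coordinates into $G$ *gadgets*. Each gadget has four *banks* of $Q$ coordinates: an input bank, two work banks and an output bank. A *slot* is a point $6\mathbf e$, where $\mathbf e$ is a coordinate vector.

Initially, each input slot holds $J$ *packets*, which are atoms of mass $p$. Packets in the first input slot of each gadget are labeled $+1$, and all others are labeled $-1$. Gadget $i$ has a secret $\sigma_i$, uniform on $[Q]$. All random choices are independent across gadgets.

The distribution stays fixed until it performs $J$ consecutive *cycles*, the last ending at round $K$. In each cycle, every gadget takes one packet from each input slot and delivers one to each output slot. The positive packet goes to output slot $\sigma_i$. We call the packets of the current cycle *moving*. Cycles come in two forms.

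**Merge cycle (12 rounds).** The moving packets travel to the origin in six unit steps, and then to their output slots in six more. The input marginals do not depend on the secrets.

The reference weight vector is constant in time. In gadget $i$ it has ones at input coordinate 1 and output coordinate $\sigma_i$. Only positive moving packets can be rejected, so $\alpha_k\le Gp$.

**Shuffle cycle ($12L$ rounds).** Draw uniform permutations $\pi_1,\dots,\pi_L$ of $[Q]$, conditioned on $\pi_L\circ\dots\circ\pi_1(1)=\sigma_i$. Given $\sigma_i$, different cycles use independent draws.

The packets pass through $L$ *stages*. They leave the input bank, alternate between the work banks, and end in the output bank. Stage $l$ takes the packet in slot $a$ to slot $\pi_l(a)$ of the next bank in 12 unit steps. It first raises the new coordinate from 0 to 6, and then lowers the old one from 6 to 0.

The reference vector has the two ones used above. It also has a one at a coordinate where the positive moving packet currently equals 6. Every positive packet then has score at least 3, and every negative packet has score $-3$. After one further step, the same vector still accepts every packet and labels it correctly. Hence $\alpha_k=0$.

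Both forms preserve labels and move mass by at most 1 per round, so $\xi_k=0$.

### B.2 Random probes

**Lemma 3.** *Let $G=\lfloor d/8\rfloor$, $\varepsilon\in(0,1]$, $J\ge1$ and $p=\varepsilon/(2GJ)$. Suppose that one of the following holds:*

1. *$L=1$ and $Gp\le\alpha$;*
2. *$L\ge\log_2(8J)$ and $48Mp\le1$.*

*Suppose also that $12LJ\le K$, and that $N=12LJb$ satisfies $Np\le1/16$ and $N\varepsilon^{2-\beta}\le G/32$. Then $\mathfrak R\ge\varepsilon/8$.*

*Proof.* Take $Q=2$. Use merge cycles in the first case and shuffle cycles in the second. Each output slot eventually receives packet mass $s=\varepsilon/(2G)$.

Add to each output slot a stationary mass $q=\varepsilon^\beta/(2G)-s$ with fair-coin labels. Put the remaining mass $1-\varepsilon^\beta$ at the origin with label $-1$. The reference models accept all this added mass and never change their predictions on it.

*The noise condition.* At round $K$ the reference model is a Bayes classifier. A classifier that differs from it on a fraction $v$ of the output slots has disagreement $v\varepsilon^\beta\le(v\varepsilon)^\beta$ there, and excess risk $v\varepsilon$. Any disagreement at the origin equals the excess risk incurred there. Thus Assumption 1 holds with $B=2$.

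*Testing one secret.* Fix $i$, and condition on all random choices in the other gadgets. We bound the total variation distance between the laws of the data under $\sigma_i=1$ and $\sigma_i=2$. Only the last $12LJ$ rounds matter, and they contain $N$ probes.

Replace by a blank each probe drawn from a moving packet of gadget $i$. Under either secret, some replacement occurs with probability at most $2pN\le1/8$. The original distance therefore exceeds the distance after replacement by at most $1/8$.

After replacement, the law of a probe involves no permutation of gadget $i$. Given $\sigma_i$, the probes are therefore independent of one another and of the unlabeled data.

The two laws of a single probe differ only on four pairs of an output slot and a label. On each pair the two masses are $q/2$ and $q/2+s'$, for some $s'\le s$. Their squared Hellinger distance is
$$4\Big(\sqrt{q/2+s'}-\sqrt{q/2}\Big)^2\le\frac{4s^2}{q+s}=\frac{2\varepsilon^{2-\beta}}G .$$
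Squared Hellinger distance is subadditive over products, and its square root bounds total variation. The probes therefore contribute at most $\sqrt{2N\varepsilon^{2-\beta}/G}\le1/4$.

With merge cycles, the unlabeled data contribute nothing. With shuffle cycles, each $\pi_l$ is a bit, and the secret fixes only the parity of a cycle's $L$ bits. Any proper subset of those bits is uniform under either secret.

An unlabeled draw from the moving pair in stage $l$ has a location whose law depends only on $\pi_l$. Whether a draw comes from that pair is independent of the bits. Each stage is sampled in this way with probability at most $24Mp\le1/2$, independently of other stages. Unless every stage of some cycle is sampled, the unlabeled data have the same conditional law under both secrets. They therefore contribute at most $J2^{-L}\le1/8$.

*Conclusion.* The total distance is at most $1/2$. So any learner disagrees with the Bayes label at the first output slot of gadget $i$ with probability at least $1/4$. Each such disagreement costs $s$. Summing over gadgets gives average excess risk at least $Gs/4=\varepsilon/8$. □

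### B.3 Proof of Theorem 3

*Upper bound.* The case $r=1$ is trivial. If $r=K\varphi$, apply Theorem 1 with $j=0$.

In the remaining case, $r^{3-\beta}=d\varphi/b\ge r\varphi$, and so $r\ge\varphi$. Take $K-j=\lceil r/\varphi\rceil\le K$. Then $(K-j)\varphi\le2r$ and $d/N_j\le d\varphi/(br)=r^{2-\beta}$. Theorem 1 gives expected excess risk at most $Cr$.

*Lower bound $cr_0$.* Let every domain equal the target distribution in Lemma 3, with $\varepsilon=cr_0$. The unlabeled data carry no information about the secrets. For small $c$, the $n_0+bK$ labeled points satisfy $(n_0+bK)\varepsilon^{2-\beta}\le G/32$. The same Hellinger calculation gives $\mathfrak R\ge\varepsilon/8$.

*Lower bound $cr/L$.* For a small constant $c_1$, set
$$J=\max\{1,\lfloor r/(12L\varphi)\rfloor\},\qquad\varepsilon=c_1r/L .$$
Since $K\ge144$, we have $12LJ\le\max\{12L,r/\varphi\}\le K$. Also $r/(24L\varphi)\le J\le\min\{K,M\}$. It follows that $p\le12c_1\varphi/G$.

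If $\alpha\ge d/M$, then $Gp\le24c_1\alpha$. Otherwise $Mp\le24c_1d/G\le384c_1$, and $L\ge\log_2(8J)$. Finally, $br\le d$ and $br^{3-\beta}\le d\varphi$ give
$$
Np=\frac{6c_1br}G\le96c_1,\qquad
N\varepsilon^{2-\beta}\le12Lb\varepsilon+\frac{c_1br^{3-\beta}}\varphi\le13c_1d .
$$
For small enough $c_1$, Lemma 3 applies. □

### B.4 Proofs of the corollaries

**Corollary 1.** For $\alpha=0$ and $\beta=1$, the hard paths are separable. Under the stated conditions, $r=\min\{1,d/\sqrt{bM}\}$, $r_0\le r$ and $br\le d$. Theorem 3 gives the two bounds.

For $b=0$, apply Lemma 3 with $\varepsilon=1$, $J=24M$ and $L=\lceil\log_2(8J)\rceil$. For $M=1$ and $b\le d$, Theorem 3 applies with $r=1$ and $L=3$. □

**Corollary 2.** With $j=\lfloor k/2\rfloor$, we have $N_j\ge k/2$ and $\sum_{j<i\le k}i^{-2}\le4/k$. Theorem 1 with $\beta=B=1$ gives the upper bounds. For the converse, enlarge every batch to size $M=\lceil K^a\rceil$ and apply Corollary 1. □

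## C Proof for Section 5.3

**Parameters.** As in Appendix B.3, the condition $br\le D$ implies $r\ge\min\{1,\varphi\}\ge1/M$. For a large absolute constant $A$, set
$$Q=\lceil A\ell^2/r\rceil,\qquad L=\lceil\log_2(800QM)\rceil,\qquad G=\lfloor D/\log(3Q^2)\rfloor,$$
$$J=\max\{1,\lfloor r/(12L\varphi)\rfloor\}\le M,\qquad p=\frac1{GQJ}.$$

Both $L$ and $\log(3Q^2)$ are $O(\ell\log A)$. Taking the constant in $D,K\ge C\ell$ large enough ensures that $G\ge1$ and $12LJ\le K$. The number of queries made during the cycles is at most $N=12LJb\le(12L+1)D/r$. Both $pD/\varphi$ and $N/(GQ)$ are $O(A^{-1}\log^2A)$. We may therefore fix $A$ so that
$$
p\le\frac\varphi{96D},\qquad N\le\frac{GQ}{400},\qquad JLe^{-Q/12}\le0.01,\qquad Q\ge400. \tag{3}
$$

Use the paths of Appendix B.1. The packets have total mass one. If $\alpha\ge D/M$, use merge cycles, for which (3) gives $Gp\le\alpha$. Otherwise use shuffle cycles, for which (3) gives $12Mp\le1/4$.

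Let $\mathcal H$ contain all possible reference models. There are at most $Q(2Q+1)\le3Q^2$ choices per gadget, so $\log|\mathcal H|\le D$. The reference model has zero target risk.

**Information given to the learner.** Fix gadget $i$. The *type* of a draw records its gadget, whether it is moving, and a slot:

- for a resting packet, the slot it occupies;
- in a shuffle stage, the slot it is leaving;
- in a merge cycle, the slot it is leaving or approaching, with draws at the origin forming a separate type.

Types are independent of the secrets and permutations.

Let $\mathcal I$ consist of all types, the learner's random seed, the random choices of the other gadgets, and the labels of draws at the origin. For shuffle cycles, also include $\pi_l(a)$ whenever the packet leaving slot $a$ in stage $l$ of gadget $i$ is sampled. This information determines all the unlabeled data and all labels outside gadget $i$.

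**Claim.** *With probability at least $0.98$, the following holds conditionally on $\mathcal I$. Each output slot of gadget $i$ is positive with probability at most $4/Q$. Each sampled point of the gadget either has a determined label or is positive with probability at most $4/Q$.*

*Proof.* For merge cycles, $\sigma_i$ remains uniform given $\mathcal I$, and the claim follows.

Consider a single shuffle cycle. Since $\sigma_i$ is uniform, the permutations of that cycle are marginally independent and uniform. Let $O_l$ be the set of departure slots sampled in stage $l$. Let $v_l$ be the law of the positive packet's slot after $l$ stages, given that cycle's observations alone.

The vector $v_l$ is obtained from $v_{l-1}$ by a doubly stochastic map. Entries in $O_l$ go to their revealed destinations. The remaining mass is spread evenly over the remaining destinations. With $x_l=v_l-\mathbf 1/Q$, whose entries sum to zero, we get
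$$
\|x_l\|_1\le\sum_{a\in O_l}|x_{l-1}(a)|+\Big|\sum_{a\notin O_l}x_{l-1}(a)\Big|\le2\sum_{a\in O_l}|x_{l-1}(a)| .
$$

The set $O_l$ is independent of $x_{l-1}$, and it contains each slot with probability at most $12Mp\le1/4$. Hence $\mathbb E\|x_L\|_1\le2^{1-L}$. Index the cycles by $m$. By Markov's inequality, with probability at least $0.99$,
$$\sum_{m=1}^JQ\,\|x_L^{(m)}\|_1\le\frac14. \tag{4}$$

The number of draws from the gadget's moving packets in one stage is binomial with mean at most $Q/4$. By the Chernoff bound and (3), with probability at least $0.99$ every stage of every cycle has $|O_l|\le Q/2$. Assume that both events hold.

While the positive packet is sampled in every stage, $v_l$ is a point mass. At its first unsampled stage, it is spread over at least $Q/2$ slots. Doubly stochastic maps do not increase the largest entry. Thus each $v_l$ is either a point mass or bounded by $2/Q$. By (4), $v_L$ is of the second kind.

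It remains to account for the other cycles. Their observations reweight the posterior of cycle $m$ by the factor
$$\prod_{m'\ne m}Q\,v_L^{(m')}(\sigma_i).$$
By (4), this factor lies in $[3/4,4/3]$. After normalization, the probability of any event at most doubles, and impossible events remain impossible. The claim follows. □

**Adaptive queries.** Simulate the learner, answering $-1$ to every query in gadget $i$ whose label is not determined by $\mathcal I$. This simulation is a function of $\mathcal I$. On the event of the claim, its first $\lfloor Q/40\rfloor$ such queries contain a positive point with conditional probability at most $0.1$.

Let $N^{(i)}$ be the number of queries to gadget $i$ during the cycles in the real execution. If those first simulated queries contain no positive point and $N^{(i)}\le Q/40$, the two executions coincide.

If the simulated output labels two or more output slots of gadget $i$ positive, it errs on at least one. Otherwise, it misses slot $\sigma_i$ except with conditional probability at most $4/Q\le0.01$. The real output therefore errs on an output slot of gadget $i$ with probability at least
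$$1-0.02-0.1-0.01-\Pr[N^{(i)}>Q/40].$$

By (3), $\sum_i\Pr[N^{(i)}>Q/40]\le40N/Q\le G/10$. Each output slot has target mass $1/(GQ)$. Summing over gadgets, the average target risk is at least
$$\frac{0.77}Q\ge\frac{cr}{\ell^2}.$$
Some path attains at least this average, which proves Theorem 4. □
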